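\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The extended Georgiou-Smith example: A short proof of boundedness and attractivity under nonlinear PI control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Psillakis proved that a nonlinear PI controller with a Nussbaum gain regulates a scalar sector-bounded plant of unknown control direction, measured through a first-order lag, provided that the lag is fast and the sector is narrow enough. We give a short proof of this theorem from a single scalar inequality. The proof needs no restriction on the sector width. It suffices that the rate of the lag be at least the sum of the upper sector bound and the integral gain. An example shows that this threshold cannot be lowered if all Nussbaum gains are to be allowed.
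\end{abstract}

\section{Introduction}

When the sign of the control coefficient is unknown, a feedback gain has to explore both directions. Following Nussbaum \cite{N}, this is done with a \emph{Nussbaum function} (NF), that is, a continuous function $\kappa$ satisfying
\begin{equation}\label{NF}
\limsup_{r\to+\infty}\frac1r\int_0^r\kappa(s)\,ds=+\infty,\qquad
\liminf_{r\to+\infty}\frac1r\int_0^r\kappa(s)\,ds=-\infty .
\end{equation}
A typical choice is $\kappa(s)=s^2\cos s$.

Georgiou and Smith \cite{GS} found that the classical Nussbaum controller for an integrator can be destabilized by an arbitrarily fast first-order lag. Ortega, Astolfi and Barabanov \cite{OAB} added a proportional term to the argument of the gain, and indicated by a positive realness argument that the resulting nonlinear PI controller tolerates such a lag. Psillakis \cite{P} then treated the extended system
\begin{equation}\label{plant}
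\dot x=f(x)+bu,\qquad \dot y=M(x-y),
\end{equation}
whose nominal part may be nonlinear and unstable. A companion paper \cite{P2} places the lag at the actuator instead. Its result has no restriction on the sector width, but for nonlinear $f$ it covers only a rapidly growing subclass of NFs.

\subsection{Nonlinear PI for the perturbed system}

In \eqref{plant}, let $M>0$, $\epsilon:=1/M$ and $b\neq0$, and suppose that
\begin{equation}\label{sector}
f(x)=\alpha(x)x,\qquad \alpha_1\le\alpha(x)\le\alpha_2\quad\forall x\in\mathbb R
\end{equation}
for real constants $\alpha_1,\alpha_2$. The controller is
\begin{equation}\label{PI}
u=\kappa(z)y,\qquad z=\frac12y^2+\lambda\int_0^t y^2(s)\,ds,\qquad \lambda>0 .
\end{equation}
We take $f$ continuous so that solutions exist (see Remark \ref{regularity} for other $f$). Uniqueness is not needed.

Theorem 1 of \cite{P} states that the closed-loop signals are bounded and $x,y\to0$ when
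\begin{description}
\item[(i)] $\epsilon\lambda<1$ and $\epsilon(\lambda+\alpha_2)<1$,
\item[(ii)] $\alpha_2-\alpha_1\le\frac{2\lambda}{\sqrt{1-\epsilon\lambda}}\Big[\sqrt{1-\epsilon(\lambda+\alpha_1)}+\sqrt{1-\epsilon(\lambda+\alpha_2)}\Big]$,
\item[(iii)] $\kappa$ is an NF.
\end{description}
The proof in \cite{P}, the only one known to us, seeks a constant that makes a family of $2\times2$ matrices positive definite over the whole sector. It computes the two roots of the determinant, studies their monotonicity in $\alpha$, and uses (ii) to fit the constant between them.

The proof below avoids this search. We work with the single signal $w=\dot y+\lambda y$ and allow a positive multiple of $y^2$ to remain in the derivative of $w^2$. Its integral is at most a multiple of $z$, which the Nussbaum property absorbs whatever the coefficient.

The individual devices are known. The cancellation that produces $\kappa(z)\dot z$ is the one in \cite{P} (see Remark \ref{comparison}). The bound $\lambda\int_0^ty^2\le z$ is used in \cite{P2}. The signal $w$ is the usual filtered error, which is combined with Nussbaum gains in \cite{P3}, for example. The way $z$ is bounded from an integral inequality goes back to \cite{N,YJ}. The contribution here is the estimate \eqref{key}, which replaces the matrix analysis.

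\section{Extended Georgiou-Smith system with arbitrary sector width}

The following statement contains Theorem 1 of \cite{P}. It omits (ii) and the first inequality of (i), and it permits equality in the second.

\begin{theorem}\label{main}
Consider the closed loop \eqref{plant}, \eqref{PI} with $M,\lambda>0$, $b\ne0$ and a continuous $f$ satisfying \eqref{sector}. If
\begin{description}
\item[(a)] $\epsilon(\lambda+\alpha_2)\le1$,
\item[(b)] $\kappa$ is an NF,
\end{description}
then every maximal solution is defined on $[0,\infty)$, the signals $x,y,z,u$ are bounded, and $\lim_{t\to\infty}x(t)=\lim_{t\to\infty}y(t)=0$.
\end{theorem}

The only tool beyond basic ODE theory is Barbalat's lemma \cite[Lemma 8.2]{K}: if $g$ is uniformly continuous on $[0,\infty)$ and $\int_0^tg$ has a finite limit as $t\to\infty$, then $g(t)\to0$.

\begin{proof}
Take a solution on its maximal interval $[0,T)$, and set
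\[
m:=M-\lambda,\qquad w:=\dot y+\lambda y=Mx-my .
\]
Then $\dot z=yw$ and $\dot w=M\big[\alpha(x)x+b\kappa(z)y-m(x-y)\big]$, so
\begin{equation}\label{identity}
w\dot w=-\big(m-\alpha(x)\big)Mxw+M\big(m+b\kappa(z)\big)\dot z .
\end{equation}
By (a), $0\le m-\alpha(x)\le m-\alpha_1$. Also $Mxw=w^2+myw\ge-m^2y^2/4$. With $c:=(m-\alpha_1)m^2/4\ge0$ we therefore have
\begin{equation}\label{key}
w\dot w\le cy^2+M\big(m+b\kappa(z)\big)\dot z .
\end{equation}
Integrating and using $\lambda\int_0^ty^2\le z(t)$ gives
\begin{equation}\label{bound}
\frac{w^2(t)}2\le\Phi(z(t)),\qquad
\Phi(r):=\frac{w^2(0)}2+\frac c\lambda\,r+M\int_{z(0)}^r\big(m+b\kappa(s)\big)\,ds .
\end{equation}
By \eqref{NF}, $\liminf_{r\to\infty}\Phi(r)/r=-\infty$ for either sign of $b$. Choose $R>z(0)$ with $\Phi(R)<0$. By \eqref{bound}, the continuous function $z$ never equals $R$, so $0\le z<R$ on $[0,T)$.

Now \eqref{PI} bounds $y$, $u$ and $\int_0^ty^2$, while \eqref{bound} bounds $w$ and hence $x=\epsilon(w+my)$. Thus $T=\infty$, and by \eqref{plant} the derivatives $\dot x$, $\dot y$ and $\ddot y=M(\dot x-\dot y)$ are bounded. Barbalat's lemma with $g=y^2$ gives $y\to0$, and then with $g=\dot y$ it gives $\dot y\to0$. Hence $x=y+\epsilon\dot y\to0$.
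\end{proof}

\begin{remark}\label{regularity}
Continuity of $f$ served only for the existence and continuation of solutions. For any $f$ satisfying \eqref{sector}, the same computation holds almost everywhere along a locally absolutely continuous solution. Such a solution is therefore bounded on its interval of definition, and $x,y\to0$ if that interval is $[0,\infty)$.
\end{remark}

\begin{remark}\label{comparison}
In our notation, the function $S$ used in \cite{P} is given by
\[
MS=\tfrac12w^2+\tfrac12m\lambda y^2+c_0z-Mb\int_0^z\kappa(s)\,ds ,
\]
where $c_0$ is the constant to be chosen. Condition (ii) arises from requiring $\dot S\le0$. The weaker estimate \eqref{key} is enough for an NF. The finer choice of $c_0$ also yields a relaxation of \eqref{NF} when $\alpha_2\le0$ \cite[Remark 2]{P}, which is a separate statement and is not treated here.
\end{remark}

\section{Examples}

This section illustrates the hypotheses of Theorem \ref{main} and plays no part in its proof.

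First take $f(x)=3[1+2\sin(e^x)]x$, $\lambda=1/2$ and $\epsilon=1/10$. These data are borrowed from \cite{P2}, but we place the lag as in \eqref{plant}. Here $\alpha_1=-3$ and $\alpha_2=9$, so (ii) fails: its left side is $12$ and its right side is $6/\sqrt{19}$. Since $\epsilon(\lambda+\alpha_2)=0.95$, Theorem \ref{main} applies for every $b\neq0$ and every NF.

The second example shows that (a) cannot be weakened for the class of all NFs, even when the plant is linear.

\begin{proposition}
Let $M,\lambda>0$, $b\ne0$ and $f(x)=\alpha x$ with $\epsilon(\lambda+\alpha)>1$. Then there is an NF $\kappa$ for which \eqref{plant}, \eqref{PI} has an unbounded solution.
\end{proposition}

\begin{proof}
We choose the trajectory first and read off the gain. Let $y$ solve
\[
\dot y=p(y):=y+y^2(1+\cos y),\qquad y(0)=1,
\]
on its maximal interval $[0,T)$. Since $\dot y\ge y$, it increases to $+\infty$. Put $x:=y+\epsilon\dot y$, and define $z$, $w$ and $m$ as before. From $\dot y\ge y\geq1$ we get
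\[
\dot y\le w\le(1+\lambda)\dot y,\qquad \tfrac12y^2\le z\le\tfrac12(1+\lambda)y^2,\qquad \dot z=yw>0 .
\]
So $z$ is a homeomorphism of $[0,T)$ onto $[1/2,\infty)$. Define $\kappa$ on that half-line by $\kappa(z(t)):=(\dot x-\alpha x)/(by)$, and set $\kappa(s):=\kappa(1/2)$ for $s<1/2$. Then $\kappa$ is continuous and $(x,y)$ is an unbounded closed-loop solution.

It remains to verify \eqref{NF}. Substituting $Mxw=w^2+m\dot z$ in \eqref{identity} and integrating gives
\begin{equation}\label{gain}
Mb\int_0^{z}\kappa(s)\,ds=\frac{w^2}{2}-(\alpha-m)\int_0^tw^2(s)\,ds+O(y^2),
\end{equation}
where $\alpha-m>0$. The integral of $w^2$ lies between $I$ and $(1+\lambda)^2I$, with
\[
I:=\int_0^t\dot y^2(s)\,ds=\int_1^yp(s)\,ds=\tfrac13y^3+O(y^2).
\]
When $y=2k\pi$ we have $w\ge2y^2$, so the right side of \eqref{gain} is at least $2y^4-O(y^3)$. When $y=(2k+1)\pi$ we have $w=(1+\lambda)y$, so it is at most $-(\alpha-m)y^3/3+O(y^2)$. Dividing by $z$, which is comparable to $y^2$, and letting $k\to\infty$ proves \eqref{NF} for either sign of $b$.
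\end{proof}

\section{Conclusions}

For the extended Georgiou-Smith system with a sector-bounded nonlinearity and a Nussbaum PI gain, boundedness and attractivity follow from one estimate on $\dot y+\lambda y$. The only condition on the lag is $M\ge\lambda+\alpha_2$. The lower sector bound affects the size of the estimates but not this threshold, which is exact for the class of all Nussbaum gains.

\end{document}
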